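\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Stability Proof for the Reduced Model of\\Distributed Reactive Power Sharing\\Under Voltage Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abdolmaleki, Simpson-Porco, and Bergna-Diaz designed a distributed controller with which inverter-based resources (IBRs) share reactive power while respecting voltage limits. Their main theorem concerns a reduced closed-loop model with linearized power flow and a connected, undirected communication graph: if a linear matrix inequality is feasible and the dual dynamics are fast enough, then the steady state is exponentially stable. In this article, we give a short, self-contained proof that uses no singular perturbation theorem. We add the potential of the anti-wind-up leakage to the Lyapunov function. The derivative then has three terms, each estimated in one line, and the velocity of the slow states cancels from their sum. For the same model and hypotheses, the argument also yields global convergence and an explicit bound on the dual time constant.
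\end{abstract}
\begin{IEEEkeywords}
Exponential stability, inverter-based resources, Lyapunov methods, reactive power sharing.
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:Intro}

\IEEEPARstart{S}{haring} reactive power among inverter-based resources (IBRs) requires their voltages to differ, while grid codes limit how far each voltage may move. The controller of Abdolmaleki, Simpson-Porco, and Bergna-Diaz \cite{ASB} handles this conflict with a distributed primal-dual optimizer and a local integrator at each IBR. A hyperbolic tangent saturates the output of the integrator, and a leakage term that switches on deep in saturation prevents wind-up. The main result, \cite[Theorem~1]{ASB}, concerns a reduced model with linearized power flow. It states that a linear matrix inequality (LMI) implies exponential stability once the dual dynamics are sufficiently fast.

\subsection{Literature Review and Research Gaps}

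The proof in \cite{ASB} (we refer throughout to the arXiv version) forms a slow system and a boundary-layer system and finds a Lyapunov function for each. It then invokes \cite[Theorem~11.3]{Khalil}, a result that goes back to \cite{Saberi}. Two tasks remain implicit on this route. First, the cited theorem requires interconnection inequalities, which here involve the leakage and its quadratic growth. Second, it concludes asymptotic stability, so an exponential rate needs further estimates. Linearization is not a complete substitute: it is local, and the vector field is not differentiable where a leakage switches on.

Variants of the controller for dc microgrids, with modified leakage terms, are analyzed in \cite{SkagaFast,SkagaSlow,SkagaNested}, again through slow and boundary-layer systems. Saturated automatic generation control is treated similarly in \cite{DallAnese}. For singularly perturbed Lur'e systems, \cite{Yang} uses a single Lyapunov function and obtains stability bounds from its own LMI criterion. We know of no other proof of the theorem in \cite{ASB}.

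\subsection{Contributions}

\textbf{\textit{C1)}} We prove \cite[Theorem~1]{ASB} under its original hypotheses by differentiating one function along the closed loop. The proof needs no auxiliary systems, no interconnection inequalities, and no cited stability theorem. The new step is to include the \textit{potential of the leakage} in the Lyapunov function, which disposes of both tasks above. Its derivative supplies a negative squared velocity that cancels the drift of the dual variables' target. Moreover, the leakage is steep where the saturation is flat, so their combined potential is strongly convex, and this gives the rate.
\textbf{\textit{C2)}} For the same model and LMI, we record some by-products. The steady state exists and is unique, and it is globally exponentially stable when the ratio of the dual and voltage time constants is below a computable threshold that does not depend on the steady state.

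From \cite{ASB} we keep the error coordinate $y$, the integral of the hyperbolic tangent, and the sign observation \eqref{eq:LineA}. The other ingredients are classical. Integrals of nonlinearities are the Lur'e--Postnikov device \cite[Ch.~7]{Khalil}, the identity \eqref{eq:LineB} is the energy estimate for a forced gradient flow \cite{Brezis}, and bounding a function by its squared gradient to get a rate is Polyak's argument \cite{Polyak}. Our contribution is to combine them for this system.

Section~\ref{Sec:Model} recalls the model and the LMI. Section~\ref{Sec:Stability} contains the proofs and the bound on the dual time constant, and Section~\ref{Sec:Conclusion} concludes.

\section{System Modeling and Stability Condition}
\label{Sec:Model}

\subsection{Inverter-Based Network and Controller}

Consider $n\geq2$ IBRs with phase angles $\theta$, integrator states $v$, and dual variables $\zeta$, all in $\mathbb{R}^n$. The voltage band of IBR $i$ has center $V_i^\star$ and half-width $\Delta_i>0$. Its voltage and leakage coefficient are
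\begin{subequations}\label{eq:Nonlinear}
\begin{align}
V_i&=V_i^\star+\Delta_i\tanh(v_i/\Delta_i),\\
\rho_i(v_i)&=\max\{|v_i|/\Delta_i-3,\,0\}.
\end{align}
\end{subequations}
We write $\rho(v)=\diag(\rho_i(v_i))$, $V_\star=\col(V_i^\star)$, and $[V_\star]=\diag(V_i^\star)$, and $\|\cdot\|$ is the Euclidean norm. The communication graph is undirected and connected, so its Laplacian $\mathcal{L}$ is symmetric and positive semidefinite, with kernel spanned by $1_n$. For a gain $k>0$, let $\mathcal{K}=(I_n+k\mathcal{L})^{-1}\succ0$.

The reduced model of \cite{ASB} treats the frequency filter and the primal dynamics as instantaneous:
\begin{subequations}\label{eq:Physical}
\begin{align}
\dot\theta&=\omega_{\rm nom}1_n-mS^{-1}P,\\
\tau_v\dot v&=[V_\star](\lambda-S^{-1}Q)-\beta(V-V_\star)-\rho(v)v,\\
\tau_d\dot\zeta&=\mathcal{L}\lambda,\qquad \lambda=\mathcal{K}(S^{-1}Q-\mathcal{L}\zeta).
\end{align}
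\end{subequations}
Here $m$ and $S$ are the diagonal matrices of droop gains and ratings, and $\tau_v,\tau_d,\beta>0$. The power flow is linearized as $P=J_\theta^P\theta+J_V^PV+w_P$ and $Q=J_\theta^Q\theta+J_V^QV+w_Q$, with $J_\theta^P1_n=J_\theta^Q1_n=0_n$.

\subsection{Relative Coordinates and the Matrix Inequality}

Define $F\in\mathbb{R}^{(n-1)\times n}$ by $(F\theta)_i=\theta_{i+1}-\theta_i$, and let $G=F^\top(FF^\top)^{-1}$. Then $G$ is injective with range $1_n^\perp$, and $GF$ is the orthogonal projection onto $1_n^\perp$. With $r_\theta=F\theta$, $r_\zeta=F\zeta$, and $\varepsilon=\tau_d/\tau_v$, the model \eqref{eq:Physical} gives
\begin{subequations}\label{eq:System}
\begin{align}
\dot r_\theta&=R_\theta r_\theta+R_{\theta V}V+d_\theta,\label{eq:Angle}\\
\tau_v\dot v&=R_{v\theta}r_\theta+(R_{vV}-\beta I_n)V+R_{v\zeta}r_\zeta\nonumber\\
&\quad-\rho(v)v+d_v,\label{eq:Int}\\
\varepsilon\dot r_\zeta&=R_{\zeta\theta}r_\theta+R_{\zeta V}V+R_\zeta r_\zeta+d_\zeta.\label{eq:Dual}
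\end{align}
\end{subequations}
This is the system \cite[Eq.~(18)]{ASB}, and $z=\col(r_\theta,v,r_\zeta)$ denotes its state. The coefficients are listed in the Appendix, but the theorem uses only the formula $R_\zeta=-\tau_v^{-1}F\mathcal{L}\mathcal{K}\mathcal{L}G$. Since $G$ and $\mathcal{L}G$ are injective, the matrices $M=G^\top G$ and $N=(\mathcal{L}G)^\top\mathcal{K}(\mathcal{L}G)$ are positive definite. Since $GF\mathcal{L}=\mathcal{L}$, they satisfy
\begin{equation}\label{eq:MN}
MR_\zeta=-\tau_v^{-1}N.
\end{equation}
In particular, $R_\zeta$ is invertible, and we can define
\begin{gather*}
B=\begin{bmatrix}0\\R_{v\zeta}\end{bmatrix},\qquad
C=R_\zeta^{-1}\begin{bmatrix}R_{\zeta\theta}&R_{\zeta V}\end{bmatrix},\\
A=\begin{bmatrix}R_\theta&R_{\theta V}\\R_{v\theta}&R_{vV}-\beta I_n\end{bmatrix}-BC.
\end{gather*}
The lower blocks of $A$ are called $R_{v\theta}^{\rm new}$ and $R_{vV}^{\rm new}-\beta I_n$ in \cite{ASB}. The LMI of that paper asks for a symmetric $\mathcal{P}_\theta$ and a diagonal $\mathcal{D}_v=\diag(D_i)$ such that
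\begin{equation}\label{eq:LMI}
\mathcal{P}_\theta\succ0,\qquad\mathcal{D}_v\succ0,\qquad\mathcal{Q}+\mathcal{Q}^\top\prec0,
\end{equation}
where $\mathcal{Q}=\mathcal{P}A$ and $\mathcal{P}=\diag(\mathcal{P}_\theta,\mathcal{D}_v)$. Whenever \eqref{eq:LMI} is feasible, we fix a solution and multiply it by a constant large enough that
\begin{equation}\label{eq:Scaled}
H:=-(\mathcal{Q}+\mathcal{Q}^\top+A^\top A)\succ0.
\end{equation}

\section{Steady State, Stability Analysis, and Time Constant Selection}
\label{Sec:Stability}

\subsection{System Steady State}

We merge the two nonlinearities of IBR $i$ into
\[
g_i(s)=D_i\Delta_i\tanh(s/\Delta_i)+\rho_i(s)s.
\]
Both summands are continuous and nondecreasing. The first has slope at least $D_i/\cosh^2(3)$ for $|s|\leq3\Delta_i$, and the second has slope $2|s|/\Delta_i-3>3$ elsewhere. Hence there is $a>0$ with
\begin{equation}\label{eq:Slope}
g_i(s)-g_i(s')\geq a(s-s')\quad\text{for all $i$ and all }s\geq s'.
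\end{equation}
The theorem in \cite{ASB} takes a steady state as given. For completeness, we check that there is one.

\begin{lemma}[Steady State]\label{Lemma:SS}
If \eqref{eq:LMI} is feasible, then \eqref{eq:System} has a steady state.
\end{lemma}
\begin{proof}
The upper-left block of $\mathcal{Q}+\mathcal{Q}^\top\prec0$ shows that $R_\theta$ is invertible. At rest, \eqref{eq:Angle} and \eqref{eq:Dual} thus give $r_\theta$ and $r_\zeta$ as affine functions of the bounded vector $V$. Equation \eqref{eq:Int} becomes $g(v)=\phi(v)$, where $g(v)=\col(g_i(v_i))$ and $\phi$ is continuous and bounded. By \eqref{eq:Slope}, $g$ is a homeomorphism of $\mathbb{R}^n$. So $g^{-1}\circ\phi$ maps a large closed ball continuously into itself, and it has a fixed point by Brouwer's theorem.
\end{proof}

\subsection{Stability Analysis}

Fix a steady state $\bar z$; the equations that define it do not involve $\tau_d$. A tilde denotes the deviation from it, as in $\tilde z=z-\bar z$ and $\tilde g_i=g_i(v_i)-g_i(\bar v_i)$.

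\begin{theorem}[Exponential Stability for \eqref{eq:System}]\label{Theorem:Stability}
Let $\tau_v>0$, and let the LMI \eqref{eq:LMI} be feasible. Then there is $\varepsilon^\star>0$ such that $\bar z$ is exponentially stable whenever $0<\tau_d<\varepsilon^\star\tau_v$. More precisely, there are $c,\kappa>0$ such that, for all these $\tau_d$, every solution of \eqref{eq:System} exists for all $t\geq0$ and satisfies
\begin{equation}\label{eq:Decay}
\|\tilde z(t)\|\leq c\,(1+\|\tilde z(0)\|)\,\|\tilde z(0)\|\,e^{-\kappa t}.
\end{equation}
In particular, the steady state is unique.
\end{theorem}

\begin{proof}
Set
\begin{align*}
x&=\col(\tilde r_\theta,\tau_v\tilde v),&\delta&=\col(0_{n-1},\rho(v)v-\rho(\bar v)\bar v),\\
\eta&=\col(\tilde r_\theta,\tilde V),&y&=\tilde r_\zeta+C\eta,
\end{align*}
and $u=A\eta+By$. Subtracting the steady-state equations from \eqref{eq:System} gives
\begin{equation}\label{eq:Error}
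\dot x+\delta=u,\qquad\dot y=\varepsilon^{-1}R_\zeta y+C\dot\eta.
\end{equation}
Let $\mu=\min\{1,\tau_v\}$. Since $0<\tanh'\leq1$, we have $\|\tilde V\|\leq\|\tilde v\|$ and $\|\mu\dot\eta\|\leq\|\dot x\|$. Consider the $C^1$ function
\[
\mathcal{S}=\tilde r_\theta^\top\mathcal{P}_\theta\tilde r_\theta+2\tau_v\sum_{i=1}^n\int_{\bar v_i}^{v_i}\!\big(g_i(s)-g_i(\bar v_i)\big)ds+\mu y^\top My.
\]
By \eqref{eq:Slope}, the $i$th integral lies between $a\tilde v_i^2/2$ and $\tilde v_i\tilde g_i\leq\tilde g_i^2/a$. The $\tilde g_i$ are the last $n$ entries of $\mathcal{P}\eta+\delta$, and $\tilde r_\zeta=y-C\eta$. Hence, for some $c_1,c_2>0$,
\begin{equation}\label{eq:Sandwich}
c_1\|\tilde z\|^2\leq\mathcal{S}\leq c_2\|\xi\|^2,\qquad\xi=\col(\eta,\delta,y).
\end{equation}

Along solutions, $\dot{\mathcal{S}}=2(\mathcal{P}\eta+\delta)^\top\dot x+2\mu y^\top M\dot y$, and its three terms satisfy
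\begin{subequations}\label{eq:Lines}
\begin{align}
2\eta^\top\mathcal{P}\dot x&\leq2\eta^\top\mathcal{P}u,\label{eq:LineA}\\
2\delta^\top\dot x&=\|u\|^2-\|\delta\|^2-\|\dot x\|^2,\label{eq:LineB}\\
2\mu y^\top M\dot y&\leq-\tfrac{2\mu}{\tau_d}y^\top Ny+\|C^\top My\|^2+\|\dot x\|^2.\label{eq:LineC}
\end{align}
\end{subequations}
The first line holds because $V_i$ and $\rho_i(v_i)v_i$ are nondecreasing in $v_i$ and $\mathcal{D}_v$ is diagonal, so that $\eta^\top\mathcal{P}\delta\geq0$. The second is the square of $\dot x+\delta=u$. The third follows from \eqref{eq:MN}, \eqref{eq:Error}, and $2\mu y^\top MC\dot\eta\leq\|C^\top My\|^2+\|\mu\dot\eta\|^2$. The velocity $\dot x$ cancels in the sum:
\begin{equation}\label{eq:Sum}
\dot{\mathcal{S}}\leq-\|\delta\|^2+q(\eta,y)-\tfrac{2\mu}{\tau_d}y^\top Ny,
\end{equation}
where $q=2\eta^\top\mathcal{P}u+\|u\|^2+\|C^\top My\|^2$ is a fixed quadratic form in $(\eta,y)$.

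By \eqref{eq:Scaled}, $q(\eta,0)=-\eta^\top H\eta$ is negative definite. Completing the square in $\eta$ shows that $q-2\gamma y^\top Ny$ is negative definite for a large enough $\gamma>0$. Put $\varepsilon^\star=\mu/(\gamma\tau_v)$. For $\tau_d<\varepsilon^\star\tau_v$ we have $\mu/\tau_d>\gamma$, so \eqref{eq:Sum} and \eqref{eq:Sandwich} give
\[
\dot{\mathcal{S}}\leq-c_3\|\xi\|^2\leq-2\kappa\mathcal{S},
\]
with $c_3,\kappa>0$ independent of $\tau_d$. Therefore $\|\tilde z(t)\|\leq\sqrt{c_2/c_1}\,\|\xi(0)\|e^{-\kappa t}$. The vector field is locally Lipschitz, so these bounded solutions exist for all $t\geq0$. Finally, the slope of $\rho_i(s)s$ is at most $2|s|/\Delta_i$. Thus $\|\xi\|$ is at most a constant times $(1+\|\tilde z\|)\|\tilde z\|$, which gives \eqref{eq:Decay}.
\end{proof}

This completes the proof of \cite[Theorem~1]{ASB}. The following supplement removes the factor $1+\|\tilde z(0)\|$ from \eqref{eq:Decay} and shows that one threshold serves for every $\tau_v$.

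\begin{proposition}[Uniform Threshold and Global Exponential Stability]\label{Prop:Global}
Let \eqref{eq:LMI} be feasible. Then there is $\varepsilon^\star>0$, depending only on $A,B,C,M,N$, and $\mathcal{P}$, with the following property. For all $\tau_v>0$ and $0<\tau_d<\varepsilon^\star\tau_v$, there are $c,\kappa>0$ such that every solution of \eqref{eq:System} satisfies $\|\tilde z(t)\|\leq c\|\tilde z(0)\|e^{-\kappa t}$ for $t\geq0$.
\end{proposition}

\begin{proof}
We have $\mathcal{P}_\theta R_\theta+R_\theta^\top\mathcal{P}_\theta\prec0$. Completing the square, we find small $\sigma,b>0$ such that, for all vectors $p$ and $p'$,
\[
2\sigma p^\top\mathcal{P}_\theta(R_\theta p+R_{\theta V}p')+b^2(\|p\|^2+\|p'\|^2)\leq\|p'\|^2.
\]
Take $p=\tau_v\dot r_\theta$ and $p'=\tau_v\dot V$, and let $\mathcal{S}_0=\sigma\tau_v^2\dot r_\theta^\top\mathcal{P}_\theta\dot r_\theta$. Since $\ddot r_\theta=R_\theta\dot r_\theta+R_{\theta V}\dot V$, we obtain $\dot{\mathcal{S}}_0+\|b\tau_v\dot\eta\|^2\leq\|\dot x\|^2$. Now choose $\mu=b\tau_v$ and add $\mathcal{S}_0$ to $\mathcal{S}$. Then \eqref{eq:LineC} holds with $\dot{\mathcal{S}}_0$ added on its left, and \eqref{eq:Sandwich} persists because $\dot r_\theta$ is linear in $\eta$. The preceding proof thus gives $\dot{\mathcal{S}}\leq-2\kappa\mathcal{S}$, now with $\varepsilon^\star=b/\gamma$.

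Next, fix $\tau_v$ and $\tau_d$. Directly from \eqref{eq:System}, and from the upper bound $\tilde v_i\tilde g_i$ on the integrals, there is $c_4>0$ with
\[
\tfrac{d}{dt}\|\tilde z\|^2\leq c_4\|\tilde z\|^2-2\tau_v^{-2}x^\top\delta,\quad
\mathcal{S}\leq c_4\|\tilde z\|^2+2x^\top\delta.
\]
Hence $\tfrac{d}{dt}\|\tilde z\|^2+\tau_v^{-2}\mathcal{S}\leq c_5\|\tilde z\|^2$ for some $c_5>0$. Multiplying by $e^{-c_5t}$, integrating, and using that $\mathcal{S}$ is nonincreasing, we get
\[
\|\tilde z(t)\|^2+t\,\tau_v^{-2}\mathcal{S}(t)\leq e^{c_5t}\|\tilde z(0)\|^2.
\]
This proves the claim for $t\leq1$ and bounds $\mathcal{S}(1)$ by a multiple of $\|\tilde z(0)\|^2$. For $t\geq1$, use $c_1\|\tilde z(t)\|^2\leq\mathcal{S}(1)e^{-2\kappa(t-1)}$.
\end{proof}

\subsection{Selection of the Dual Time Constant}

No value of $\varepsilon^\star$ is computed in \cite{ASB}, but the proof above provides one. With $E=(\mathcal{P}+A^\top)B$, the completed square is
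\begin{align*}
q&=-(\eta-H^{-1}Ey)^\top H(\eta-H^{-1}Ey)+y^\top Zy,\\
Z&=B^\top B+MCC^\top M+E^\top H^{-1}E.
\end{align*}
Thus any $\gamma$ with $2\gamma N\succ Z$ is admissible, and \eqref{eq:Decay} holds, for some $c,\kappa>0$, whenever
\begin{equation}\label{eq:Bound}
\tau_d\,\lambda_{\max}(N^{-1}Z)<2\min\{1,\tau_v\}.
\end{equation}
By the Appendix, $A,B,C,M$, and $N$ do not involve $\tau_v$, $\tau_d$, the intercepts $w_P,w_Q$, or the half-widths $\Delta_i$. For fixed Jacobians, ratings, gains, graph, and band centers, one evaluation of \eqref{eq:Bound} therefore covers all intercepts, whichever IBRs they drive into saturation. The condition is sufficient only, and we have not optimized it.

\section{Conclusion}
\label{Sec:Conclusion}

Once the potential of the leakage is part of the Lyapunov function, the stability theorem of \cite{ASB} follows by adding the three lines of \eqref{eq:Lines} and completing a square. Under the same LMI, this also gives global convergence and a computable timescale separation. Like the original theorem, these results concern the reduced model \eqref{eq:System}. They make no claim about the nonlinear power flow or about the frequency and primal dynamics that this model eliminates.

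\appendix[Components of the Reduced Dynamics]

The coefficients of \eqref{eq:System} are
\begin{align*}
R_\theta&=-FmS^{-1}J_\theta^PG,&R_{\theta V}&=-FmS^{-1}J_V^P,\\
R_{v\theta}&=X_vJ_\theta^QG,&R_{vV}&=X_vJ_V^Q,\\
R_{\zeta\theta}&=X_\zeta J_\theta^QG,&R_{\zeta V}&=X_\zeta J_V^Q,\\
R_{v\zeta}&=-[V_\star]\mathcal{K}\mathcal{L}G,&R_\zeta&=-\tau_v^{-1}F\mathcal{L}\mathcal{K}\mathcal{L}G,
\end{align*}
where $X_v=[V_\star](\mathcal{K}-I_n)S^{-1}$ and $X_\zeta=\tau_v^{-1}F\mathcal{L}\mathcal{K}S^{-1}$. The constant terms are $d_\theta=-FmS^{-1}w_P$, $d_v=\beta V_\star+X_vw_Q$, and $d_\zeta=X_\zeta w_Q$. These agree with \cite[Appendix~B]{ASB}, where $F$ and $G$ appear as $I_rT$ and $T^{-1}I_r^\top$. The factors $\tau_v^{-1}$ cancel in $C$.

\end{document}
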